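# LIMITS OF SYMMETRY HANDLING FOR THE MAXIMUM k-COLORABLE SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The assignment formulation of the maximum $k$-colorable subgraph problem is invariant under permutations of the colors. Januschowski and Pfetsch showed that a complete orbitope description lowers its unweighted LP-bound by at most $2^{1-k}$. We ask how much can be gained from *any* convex constraints that keep a member of every orbit of partial color assignments, proper or not.

For the natural LP, the largest possible gain is a factor $1/(1-2^{-k})$, and orbitopes attain it. For general color-symmetric, down-monotone convex relaxations, orbitopes are far from optimal. The supremum of their gain over all graphs, weights, and such relaxations is a factor $2-1/k$, whereas that of the best symmetry handling is $(1+o(1))\ln k/\ln\ln k$. For unit weights, the corresponding additive gains are $(k-1)/2$ and $\Theta(k^2)$. We also give instances, with growing $k$, on which one random symmetry handling inequality reduces an unbounded integrality gap of the clique relaxation and of the theta body to $1+o(1)$. With orbitopes, this gap stays unbounded for every labeling of the nodes.

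## 1. INTRODUCTION

Symmetric integer programs often have weak relaxations, since a convex relaxation contains the average of every orbit of its points. Symmetry handling constraints may cut off these averages. One can therefore hope that they improve the bound as well as shorten the search.

Januschowski and Pfetsch [11] examined this hope for the maximum $k$-colorable subgraph problem, in which a node set of largest weight has to be properly colored with $k$ colors. For unit weights, the natural LP-relaxation has value $n$, the number of nodes. They proved that the value is still at least $n-2^{1-k}$ after intersecting with the packing orbitope. They then derived inequalities that combine the orbitope with the graph.

This leaves two questions. The orbitope is only one way of choosing a representative from each orbit; would another choice do better? And does symmetry handling become more effective when the relaxation is strengthened, say by clique inequalities or semidefinite constraints?

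We answer both questions. Each entry of the following table is the supremum of the gain in the bound for given $k$, taken over all graphs and, for factors, all non-negative weights. In the last two rows it is also taken over all color-symmetric, down-monotone convex relaxations.

| Relaxation | Gain | Orbitope | Best symmetry handling |
|---|---|---|---|
| natural LP | factor | $1/(1-2^{-k})$ | $1/(1-2^{-k})$ |
| natural LP | difference, unit weights | $2^{1-k}$ | $2^{1-k}+O(4^{-k})$ |
| arbitrary | factor | $2-1/k$ | $(1+o(1))\ln k/\ln\ln k$ |
| arbitrary | difference, unit weights | $(k-1)/2$ | between $(k^2-1)/6$ and $(k-1)^2$ |

Thus, on the natural LP, no choice of representatives is essentially better than the orbitope. On stronger relaxations, other choices can be better by an unbounded factor. This happens for standard relaxations. On complements of Ramanujan graphs of high girth and slowly growing degree, and for suitable $k$, a single inequality chosen without looking at the edges asymptotically closes an unbounded gap of the clique relaxation. The orbitope, together with all clique shifted column and packing-clique inequalities of [11], gains less than a factor 4 there.

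Throughout, symmetry handling has to keep a representative of every assignment of colors, including the improper ones. Our bounds concern the intersection with a relaxation. They do not concern branching or automorphisms of the graph.

The paper is organized as follows. Section 1.1 reviews earlier work, and Section 1.2 contains the definitions and a duality lemma. Section 2 treats the natural LP. Section 3 determines the effect of orbitopes on general relaxations. In Section 4, we bound the effect of arbitrary representatives (Section 4.1) and give the matching constructions (Sections 4.2 and 4.3).

### 1.1. Related Work

Margot [16] surveys symmetry in integer programming. Orbitopes are due to Kaibel and Pfetsch [12]; see also Faenza and Kaibel [4]. Other convex methods include fundamental domains [6, 21] and the symretopes of Hojny and Pfetsch [10].

The closest result to ours is [11, Proposition 9], quoted above, which concerns one relaxation and one choice of representatives. We know of no earlier bound for this problem that covers all choices. Verdugo, Verschae, and Wiese [20] showed that symmetry breaking inequalities, followed by rounds of the Sherali–Adams hierarchy, give gap $1+\varepsilon$ for makespan scheduling. Our constructions use no lifting after the inequalities are added. Faenza et al. [5] study how symmetry weakens LP hierarchies. Semidefinite bounds for the maximum $k$-colorable subgraph problem are developed in [1, 2, 13].

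Several tools are borrowed. Lemma 5 refines the elementary case of Kneser's conjecture that deals with pairs, see [14]. Theorem 9 uses the exponential moment estimate of randomized rounding [17] and a vertex argument familiar from consensus division [7]. The semidefinite solution in Theorem 13 follows the relation between the theta number of $G\times K_k$ and that of the complement of $G$, see Gvozdenović and Laurent [9].

### 1.2. Notation, Basic Definitions and Duality

Let $G$ be a simple graph on $V=[n]:=\{1,\dots,n\}$, and let $n>k\ge2$. For $x\in\mathbb R^{n\times k}$ and a set $S$ of positions, $x(S)$ is the sum of the entries in $S$. The positions of row $v$ and of column $j$ are denoted by $\mathrm{row}_v$ and $\mathrm{col}_j$. Weights $w\in\mathbb R^V$ are non-negative and not all zero. We put
$$w(x):=\sum_{v}w_v\,x(\mathrm{row}_v),\qquad \mathrm{opt}_w(K):=\max_{x\in K}w(x),$$
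and write $\mathrm{opt}_1$ for unit weights.

Let $\mathcal M$ be the set of 0/1-matrices of size $n\times k$ with at most one 1 per row. The columns of such a matrix are its *color classes*, and its *orbit* consists of its column permutations. The polytope $\mathrm P_k(G)$ is the convex hull of the matrices in $\mathcal M$ whose classes are stable sets.

The *orbitope* $\mathrm O_{n,k}$ is the convex hull of the matrices in $\mathcal M$ with lexicographically non-increasing columns. In these matrices, the used colors first appear in the order $1,2,\dots$, so $x_{vj}=0$ for $v<j$. As in [11], $\mathrm{OP}_k(G)$ is the convex hull of the integral points of $\mathrm P_k(G)\cap\mathrm O_{n,k}$.

A set $K$ of non-negative matrices is *down-monotone* if $0\le x\le y\in K$ implies $x\in K$.

**Definition 1.** A *relaxation* for $G$ is a compact, convex, down-monotone set $Q$ that is invariant under column permutations and satisfies $\mathrm P_k(G)\subseteq Q\subseteq\mathrm{conv}(\mathcal M)$.

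The *natural relaxation* $\mathrm{LP}_k(G)$ consists of all $x\in\mathrm{conv}(\mathcal M)$ with $x_{uj}+x_{vj}\le1$ for all edges $\{u,v\}$ and colors $j$. The *clique relaxation* requires $x(C\times\{j\})\le1$ for all cliques $C$.

**Definition 2.** A *symmetry handling polytope* is a set $H=\mathrm{conv}(R)$, where $R\subseteq\mathcal M$ meets every orbit.

*Remark 1.* Every convex set that meets all orbits of $\mathcal M$ contains such a polytope. Our lower bounds on $\mathrm{opt}_w(Q\cap H)$ therefore cover convex fundamental domains, orderings by class size, and orbitopes for all labelings. The set $R$ may depend on $G$, $Q$, and $w$. It has to represent improper colorings as well, since otherwise $\mathrm P_k(G)$ itself would qualify.

For $U\subseteq V$, let $x^U$ be the matrix with entries $1/k$ in the rows of $U$ and 0 elsewhere.

**Lemma 2.** *For every relaxation $Q$ and all weights $w$, some optimal point is a convex combination $x^*=\sum_U\lambda_Ux^U$.*

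*Proof.* Average an optimal point over all column permutations, and write its vector of row sums as a convex combination of 0/1-vectors. □

For a non-negative matrix $a$, let $\sigma_K(a):=\max_{x\in K}\langle a,x\rangle$. For $z\in\mathcal M$, let $f_a(z)$ be the maximum of $\langle a,\cdot\rangle$ on the orbit of $z$.

**Lemma 3.** *Let $K\neq\varnothing$ be compact, convex, and down-monotone, and let $H$ be a symmetry handling polytope. Then*
$$\mathrm{opt}_w(K\cap H)\ \ge\ \inf_{a\ge0}\ \max_{z\in\mathcal M}\ \bigl(w(z)-f_a(z)+\sigma_K(a)\bigr).\tag{1}$$

*Proof.* For $x\ge0$, the value $\inf_{a\ge0}(\sigma_K(a)-\langle a,x\rangle)$ is 0 if $x\in K$ and $-\infty$ otherwise. Indeed, by down-monotonicity, a matrix separating $x$ from $K$ may be replaced by its positive part.

The function $w(x)-\langle a,x\rangle+\sigma_K(a)$ is continuous, affine in $x$, and convex in $a$. Since $H$ is compact, the minimax theorem [19] gives
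$$\mathrm{opt}_w(K\cap H)=\inf_{a\ge0}\max_{x\in H}\bigl(w(x)-\langle a,x\rangle+\sigma_K(a)\bigr).$$
Each $z\in\mathcal M$ has a representative $x\in H$, and it satisfies $w(x)=w(z)$ and $\langle a,x\rangle\le f_a(z)$. □

## 2. THE NATURAL RELAXATION

Since $x^V\in\mathrm{LP}_k(G)$, the natural relaxation has value $w(V):=\sum_vw_v$. We show that no symmetry handling changes this by much.

**Theorem 4.** *For every graph $G$, all weights $w$, and every symmetry handling polytope $H$,*
$$\mathrm{opt}_w(\mathrm{LP}_k(G)\cap H)\ge(1-2^{-k})\,w(V).\tag{2}$$
*If $k\ge11$, then also*
$$\mathrm{opt}_1(\mathrm{LP}_k(G)\cap H)\ge n-\frac1{2^{k-1}-256}.\tag{3}$$
*For $G=K_n$, $H=\mathrm O_{n,k}$, and all $n>k\ge2$, equality holds in (2) for suitable weights, and the unweighted value is exactly $n-2^{1-k}$.*

In view of Lemma 3, we fix $a\ge0$ and look for a coloring $z$ with small $f_a(z)$. We will see that the only obstacle is a matrix $a$ whose columns decay geometrically.

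### 2.1. Light Partitions

For $X\subseteq V$, put $a_j(X):=\sum_{v\in X}a_{vj}$, and let
$$h_j:=\max\bigl\{\tfrac12a_j(V),\ \max_va_{vj}\bigr\},\qquad T_i:=\sum_{j>i}h_j.$$
After permuting the columns of $a$, we have $h_1\ge\dots\ge h_k$. The *excess* of a partition $\mathcal A$ of $V$ in column $j$ is
$$e_j(\mathcal A):=\max_{X\in\mathcal A}a_j(X)-h_j\in[-h_j,h_j].$$
We call $\mathcal A$ *$i$-light* if $e_j(\mathcal A)\le0$ for all $j\le i$. The partition into singletons is $k$-light.

Define $\varepsilon$ such that $T_0+\varepsilon$ is the minimum of $f_a(z)$ over all $z\in\mathcal M$ that color every node. If $|\mathcal A|\le k$, then $T_0+\varepsilon$ is at most the sum of the $|\mathcal A|$ largest of the non-negative numbers $h_j+e_j(\mathcal A)$. In particular,
$$\varepsilon\le\sum_{j=1}^ke_j(\mathcal A)\qquad\text{if }|\mathcal A|\le k.\tag{4}$$

Given $\mathcal A$, let $\Gamma_j$ be the graph on the classes of $\mathcal A$ in which $XY$ is an edge if $a_j(X\cup Y)>h_j$. Since $a_j(V)\le2h_j$, it has no two disjoint edges. Hence either its edges form a triangle, or they all contain one class. In the second case we fix such a class and call it the *center*.

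A pair of classes is *$i$-free* if it is an edge of none of $\Gamma_1,\dots,\Gamma_i$. Merging an $i$-free pair preserves $i$-lightness.

**Lemma 5.** *If $|\mathcal A|\ge i+3$, there are at least three $i$-free pairs. If $|\mathcal A|=i+2$ and there is no $i$-free pair, then exactly one of $\Gamma_1,\dots,\Gamma_i$ is a triangle, and the centers of the others are precisely the $i-1$ classes outside this triangle.*

*Proof.* Suppose that $t$ of these graphs are triangles and that $q$ classes are not centers of any of them. Then $q\ge|\mathcal A|-i+t$, and at least $\binom q2-3t$ pairs are $i$-free. For $q\ge t+3$, this number is at least $3+\binom t2$, which proves the first statement.

In the situation of the second statement, it follows that $q=t+2$. Then $\binom q2-3t=(t-1)(t-2)/2$, so $t\in\{1,2\}$. Two triangles do not cover the edges of $K_4$. Hence $t=1$, and the triangle consists of the three classes that are not centers. □

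**Lemma 6.** *Let $\varepsilon>0$. There is $\delta\ge0$ with $T_{k-2}\ge3(\varepsilon+\delta)$ such that the numbers $S_i:=T_i+\varepsilon-\delta$ satisfy*
$$S_i\ge2S_{i+1}\quad(0\le i\le k-4),\qquad S_i\ge2^{k-i}\varepsilon\quad(0\le i\le k-2).$$

*Proof.* We first deal with the last two columns.

**Claim 1.** *Some $(k-2)$-light partition $\mathcal A^*$ with $k$ classes satisfies $e_{k-1}(\mathcal A^*)+e_k(\mathcal A^*)\le T_{k-2}/3$.*

*Proof.* Start with singletons and merge $k$-free pairs as long as possible. The result $\mathcal A$ is $k$-light. It has at most $k+2$ classes by Lemma 5, and more than $k$ by (4). We form three candidates for $\mathcal A^*$.

If $|\mathcal A|=k+1$, Lemma 5 gives three $(k-2)$-free pairs, and each candidate merges one of them.

If $|\mathcal A|=k+2$, let $\Gamma_\ell$ be the triangle $XYZ$ from Lemma 5. Each candidate merges two disjoint pairs:

- If $\ell\ge k-1$, let $W$ be the center of the other one of $\Gamma_{k-1},\Gamma_k$. Use $\{WX,YZ\}$, $\{WY,XZ\}$, and $\{WZ,XY\}$.
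- If $\ell\le k-2$, let $W,W'$ be the centers of $\Gamma_{k-1},\Gamma_k$. Use $\{WX,W'Y\}$, $\{WY,W'Z\}$, and $\{WZ,W'X\}$.

In all cases the merged pairs are $(k-2)$-free, so the candidates are $(k-2)$-light. No pair is used twice. Hence the three excesses in column $j$ sum to at most
$$\sum_{AB\in\Gamma_j}\bigl(a_j(A\cup B)-h_j\bigr).$$
For a triangle, this is at most $4h_j-3h_j=h_j$. For a star with $m\ge1$ edges and center $A$, it is at most $(m-1)a_j(A)+2h_j-mh_j\le h_j$. Thus the average of $e_{k-1}+e_k$ over the candidates is at most $(h_{k-1}+h_k)/3$. □

Let $\delta:=\max_{j\le k-2}(-e_j(\mathcal A^*))$, with $\delta:=0$ if $k=2$. By (4), we have $\varepsilon\le T_{k-2}/3-\delta$, as required. In particular, $S_{k-2}\ge4\varepsilon$.

**Claim 2.** *For $0\le i\le k-3$, some partition with at most $i+1$ classes satisfies $\sum_{j\le i}\max\{e_j,0\}\le\delta$.*

*Proof.* Starting from $\mathcal A^*$, merge $i$-free pairs as long as possible. We are done unless $i+2$ classes remain. In that case, let $\Gamma_\ell$ be the triangle $XYZ$ from Lemma 5, where $X$ has the largest $a_\ell$-value of the three.

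No other class $W$ has a larger value, since $WY$ would then be an edge of $\Gamma_\ell$. Merging does not decrease excesses, so $a_\ell(X)\ge h_\ell-\delta$. Therefore $a_\ell(Y\cup Z)\le h_\ell+\delta$. The pair $YZ$ is not an edge of any other $\Gamma_j$ with $j\le i$. Merging it proves the claim. □

By Claim 2, for $0\le i\le k-3$, the number $T_0+\varepsilon-\delta$ is at most the sum of the $i+1$ largest entries of the list
$$h_1,\dots,h_i,\ 2h_{i+1},\dots,2h_k.$$
If $i=0$ or $h_i\ge2h_{i+2}$, these are the first $i+1$ entries. We then obtain
$$h_{i+1}\ge T_{i+1}+\varepsilon-\delta,\qquad\text{that is,}\qquad S_i\ge2S_{i+1}.\tag{5}$$
In turn, (5) for $i-1$ gives $h_i\ge2h_{i+2}+(T_{i+2}+\varepsilon-\delta)$. The bracket is non-negative if $i\le k-4$, because $T_{k-2}\ge\delta$. It is also non-negative if $\delta\le\varepsilon$. By induction, (5) holds for all $i\le k-4$, and also for $i=k-3$ if $\delta\le\varepsilon$.

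It remains to show $S_{k-3}\ge8\varepsilon$ when $k\ge3$. For $\delta\le\varepsilon$, this follows from (5). For $\delta>\varepsilon$, we use $T_{k-3}\ge\frac32T_{k-2}\ge\frac92(\varepsilon+\delta)$, which gives $S_{k-3}\ge9\varepsilon$. □

### 2.2. Proof of Theorem 4

Let $K$ be the set of all $x\ge0$ with $x_{uj}+x_{vj}\le1$ for all $u\ne v$ and all $j$. Then $K\cap H\subseteq\mathrm{LP}_k(G)\cap H$. Each column of a point of $K$ can independently be chosen as a unit vector or as the all-$\frac12$ vector. Hence $\sigma_K(a)\ge T_0$.

We bound the maximum in (1) for fixed $a$. Let $z$ color all nodes and satisfy $f_a(z)=T_0+\varepsilon$. Its term in (1) is at least $w(V)-\varepsilon$, so we may assume $\varepsilon>0$.

*Proof of (2).* The term of the zero matrix is at least $T_0$, and $T_0\ge(2^k-1)\varepsilon$ by Lemma 6. Average the terms of $z$ and of the zero matrix with coefficients $1-2^{-k}$ and $2^{-k}$. The result is at least $(1-2^{-k})w(V)$.

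*Proof of (3).* Let $i:=k-8$, let the node $u$ maximize $a_{u1}$, and put $\tau:=\max\{a_{u1},h_1/2\}$. We first show that $a_{u1}$ is close to $h_1$.

By Lemma 5, there is an $i$-light partition with at most $k-6$ classes. Split each class $X$ with $a_1(X)>\tau$ into singletons, and merge pieces within $X$ as long as their $a_1$-value stays at most $\tau$. At least two pieces of $X$ remain, and any two of them together exceed $\tau$. So $X$ has fewer than $2a_1(X)/\tau$ pieces.

Altogether there are fewer than $4h_1/\tau\le8$ pieces, and the number of classes grows by at most six. Now (4) yields $\varepsilon\le\tau-h_1+T_i$, and hence
$$h_1-\tau\le S_i+\delta.$$
The partition with one class shows that $h_1\ge T_1+\varepsilon$. By Lemma 6, we get $h_1\ge S_1\ge2^{k-9}S_i\ge4S_i$ and $S_i>\delta$. Thus $h_1/2>S_i+\delta$, which forces $\tau=a_{u1}$.

Let $z'$ leave $u$ uncolored and give all other nodes the same color. Then
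$$f_a(z')\le\max\{2h_1-a_{u1},\,2h_2\}\le\max\{h_1+S_i+\delta,\,2h_2\}.$$
Put $N:=2^{k-1}-256=(2^{k-9}-1)2^8$. Using $h_1\ge h_2+T_2+\varepsilon$ and Lemma 6, we obtain
$$T_0+\varepsilon-f_a(z')\ \ge\ \min\{S_1-S_i,\ 2S_2\}\ \ge\ N\varepsilon.$$
The terms of $z$ and $z'$ in (1) are therefore at least $n-\varepsilon$ and $n-1-\varepsilon+N\varepsilon$. Their average with coefficients $1-1/N$ and $1/N$ is at least $n-1/N$.

*Tightness.* Let $x\in\mathrm{LP}_k(K_n)\cap\mathrm O_{n,k}$, and put $d_j:=1-x_{jj}$ and $\ell_v:=1-x(\mathrm{row}_v)\ge0$. The edge inequalities give
$$\ell_v\ge d_v-\sum_{j<v}d_j\quad(v\le k),\qquad \ell_{k+1}\ge1-\sum_{j\le k}d_j.$$
Take $w_v:=2^{k-v}$ for $v\le k$, $w_{k+1}:=1$, and $w_v:=0$ otherwise. Since $w_j=\sum_{v>j}w_v$ for $j\le k$, the weighted sum of these inequalities is $\sum_vw_v\ell_v\ge1$. As $w(V)=2^k$, equality holds in (2).

It also follows that $\sum_v\ell_v\ge2^{1-k}$. So the unweighted value is at most $n-2^{1-k}$, and [11, Proposition 9] is the reverse inequality. □

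## 3. ORBITOPES AND STRONGER RELAXATIONS

On general relaxations, orbitopes can gain more than in Theorem 4. The exact limits are as follows. Let $w_{\max}$ be the largest weight.

**Theorem 7.** *For every graph $G$, every labeling of its nodes, every relaxation $Q$, and all weights $w$,*
$$\mathrm{opt}_w(Q\cap\mathrm O_{n,k})\ \ge\ \max\Bigl\{\mathrm{opt}_w(Q)-\frac{k-1}2\,w_{\max},\ \ \frac{\mathrm{opt}_w(Q)}{2-1/k}\Bigr\}.$$
*This remains true if all homogeneous inequalities valid for $\mathrm{OP}_k(G)$ are added. For no $k$ can the constants $(k-1)/2$ and $2-1/k$ be decreased.*

*Proof.* Let $U=\{u_1<\dots<u_m\}$. For $0\le t<k$, leave the first $t$ nodes of $U$ uncolored, and color the others cyclically with $1,2,\dots,k,1,2,\dots$. This matrix lies in $\mathrm O_{n,k}$. It is also a sum of points of $\mathrm{OP}_k(G)$, one for each run through the colors. Hence it satisfies all valid homogeneous inequalities.

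Let $D_U$ be the average of these $k$ matrices. It has entry $1/k$ at $(u_i,j)$ for $j\le\min\{i,k\}$ and is 0 elsewhere. Take $x^*$ from Lemma 2 and put $x':=\sum_U\lambda_UD_U$. Then $x'\le x^*$, so $x'\in Q$. The entries of $x^*-x'$ sum to at most $\sum_{i<k}(k-i)/k=(k-1)/2$. This proves the first bound.

Let $I_U\in\mathrm{OP}_k(G)$ give color $i$ to $u_i$ for $i\le\min\{m,k\}$. In the matrix $(kD_U+(k-1)I_U)/(2k-1)$, every row of $U$ has sum at least $k/(2k-1)$. Therefore the convex combination
$$\frac{k}{2k-1}\,x'+\frac{k-1}{2k-1}\sum_U\lambda_UI_U$$
proves the second bound.

For tightness of the factor, let $Q:=\mathrm{conv}(\mathrm P_k(K_n)\cup[0,1/k]^{n\times k})$. Put $w_1:=1$ and $w_v:=(1-1/k)/(n-1)$ for $v>1$. Then $\mathrm{opt}_w(Q)=2-1/k$.

Write $x\in Q\cap\mathrm O_{n,k}$ as a convex combination with coefficient $\lambda$ on $\mathrm P_k(K_n)$. Row 1 contributes $x_{11}\le\lambda+(1-\lambda)/k$. The other rows contribute at most $k/(n-1)+(1-\lambda)(1-1/k)$. Thus $w(x)\le1+k/(n-1)$, and we let $n\to\infty$.

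For tightness of the difference, we use the following relaxation for $K_n$:
$$Q_{n,k}:=\{x\in\mathrm{conv}(\mathcal M):\ x(C\times\{j\})\le1\text{ for all }j\text{ and all }C\subseteq V\text{ with }|C|\le k\}.$$
It contains $x^V$, so $\mathrm{opt}_1(Q_{n,k})=n$. Averaging the constraints shows that all column sums are at most $n/k$. If $x_{vj}=1/k+\eta$, then averaging over the $k$-sets containing $v$ gives $x(\mathrm{col}_j)\le n/k-\eta(n-k)/(k-1)$. Consequently,
$$x\in Q_{n,k},\quad x(V\times[k])\ge n-k^2\quad\Longrightarrow\quad x_{vj}\le\frac1k+\frac{k^3}{n-k}\ \text{ for all }v,j.\tag{6}$$
In the orbitope, row $i$ has at most $i$ non-zero entries. For fixed $k$ and $n\to\infty$, it follows that $\mathrm{opt}_1(Q_{n,k}\cap\mathrm O_{n,k})\le n-(k-1)/2+o(1)$. □

The combined inequalities of [11, Propositions 14 and 21] start from a valid inequality $\alpha^{\mathrm T}y\le\beta$ for the stable set polytope, with integral $\alpha\ge0$ and $\beta\ge1$. They have the forms
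$$\sum_{t<j}x_{ut}+\sum_v\alpha_vx_{vj}\le\beta\qquad\text{and}\qquad\sum_v\alpha_vx_{vj}-x(S)\le\beta-1,\tag{7}$$
where $S$ is a shifted column. For cliques, these are the packing-clique and the clique shifted column inequalities.

**Corollary 8.** *Add to $Q\cap\mathrm O_{n,k}$ all inequalities (7) that are valid for $\mathrm{OP}_k(G)$ and for which $\alpha^{\mathrm T}y\le\beta$ holds for the columns of all points of $Q$. The resulting bound exceeds $\mathrm{opt}_w(Q)/4$.*

*Proof.* Let $x$ be the point that proves the second bound of Theorem 7. Then $x/2\in Q\cap\mathrm O_{n,k}$. It satisfies the first form in (7), since $(1+\beta)/2\le\beta$. It satisfies the second form for $\beta\ge2$, since $\beta/2\le\beta-1$. For $\beta=1$, the second form is homogeneous. □

## 4. ARBITRARY REPRESENTATIVES

### 4.1. Limits on the Gain

Define
$$\rho_k:=\min_{0<\theta\le\ln k}\frac{\ln k+e^\theta-1}{\theta}.$$
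The choice $\theta=\ln\ln k-\ln\ln\ln k$ shows that $\rho_k\le(1+o(1))\ln k/\ln\ln k$.

**Theorem 9.** *For every graph, every relaxation $Q$, all weights $w$, and every symmetry handling polytope $H$,*
$$\mathrm{opt}_w(Q\cap H)\ \ge\ \max\Bigl\{\mathrm{opt}_w(Q)-(k-1)^2\,w_{\max},\ \ \frac{\mathrm{opt}_w(Q)}{\rho_k}\Bigr\}.$$

*Proof.* Take $x^*=\sum_U\lambda_Ux^U$ from Lemma 2.

**Claim 3.** *For each $U\subseteq V$, some $x\in H$ with $x\le x^U$ has entry sum at least $|U|-(k-1)^2$.*

*Proof.* We apply Lemma 3 with unit weights to $K:=\{x:0\le x\le x^U\}$. Fix $a\ge0$. Consider the polytope of all $z\ge0$ with row sums 1 on $U$ and 0 elsewhere for which the numbers $b_{ij}:=\sum_va_{vj}z_{vi}$ satisfy
$$b_{ij}=b_{ik}+b_{kj}-b_{kk}\qquad(i,j<k).$$
It contains $x^U$. Let $z$ be a vertex. It has at most $|U|+(k-1)^2$ non-zero entries, so at most $(k-1)^2$ of its rows are fractional.

The displayed equations hold trivially if $i=k$ or $j=k$. Hence $\sum_jb_{\pi(j)j}$ is the same for all permutations $\pi$. It therefore equals its average $\frac1k\sum_{i,j}b_{ij}=\langle a,x^U\rangle=\sigma_K(a)$.

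Setting the fractional rows to zero gives $z'\in\mathcal M$ with $f_a(z')\le\sigma_K(a)$. Its term in (1) is at least $|U|-(k-1)^2$. □

Combine these points with the coefficients $\lambda_U$. The result lies in $H$ and below $x^*$, hence in $Q$. This proves the first bound.

For the second bound, fix $a\ge0$. Choose $z\in\mathcal M$ at random, with independent rows and $\Pr[z_{vi}=1]=x^*_{vi}$.

**Claim 4.** *We have $\mathbb E f_a(z)\le\rho_k\,\sigma_Q(a)$.*

*Proof.* Every matching between nodes and colors is a proper coloring, so its $a$-weight is at most $\sigma_Q(a)$. By the duality theorem for weighted bipartite matching [18, Chapter 17], there are $u_v,b_j\ge0$ with
$$a_{vj}\le u_v+b_j\quad\text{for all }v,j,\qquad\sum_vu_v+\sum_jb_j\le\sigma_Q(a).$$
Put $X_{ij}:=\sum_v\min\{a_{vj},b_j\}\,z_{vi}$. Since $a_{vj}\le u_v+\min\{a_{vj},b_j\}$, we have
$$f_a(z)\le\sum_vu_v+\sum_j\max_iX_{ij}.$$
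Let $\mu_j:=\sum_va_{vj}x^*_{vj}$, and let $\theta$ attain $\rho_k$. The variable $X_{ij}$ is a sum of independent variables in $[0,b_j]$. Its mean is at most $\mu_j$, because the rows of $x^*$ are constant. For $b_j>0$, this gives $\mathbb E\exp(\theta X_{ij}/b_j)\le\exp((e^\theta-1)\mu_j/b_j)$. Summing over $i$ and applying Jensen's inequality yields
$$\mathbb E\max_iX_{ij}\le\frac{\ln k}\theta\,b_j+\frac{e^\theta-1}\theta\,\mu_j.$$
This is also true for $b_j=0$. Now sum over $j$, using $\theta\le\ln k$ and $\sum_j\mu_j\le\sigma_Q(a)$. □

Use $z$ with probability $1/\rho_k$ and the zero matrix otherwise. By Claim 4, the expected term in (1), with $K=Q$, is at least $w(x^*)/\rho_k$. □

### 4.2. A Quadratic Difference

The orbitope uses the same few nodes to distinguish all colors. Using new nodes for each color increases the gain by a factor of order $k$.

**Proposition 10.** *For fixed $k$ and $n\to\infty$, there are symmetry handling polytopes $H$ with*
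$$\mathrm{opt}_1(Q_{n,k}\cap H)\le\mathrm{opt}_1(Q_{n,k})-\frac{k^2-1}6+o(1).$$

*Proof.* Choose disjoint sets $V_1,\dots,V_{k-1}\subseteq V$ with $|V_j|=k-j$. Given $k$ classes, some of them possibly empty, assign the colors $j=1,\dots,k-1$ in turn. Among the nodes of $V_j$ that lie in a class without a color so far, take the first, and give its class color $j$. If there is no such node, use any remaining class. The last class receives color $k$.

Let $H$ be the convex hull of these representatives. For $v\in V_j$, it satisfies
$$\sum_{t\ge j}x_{vt}\le\sum_{u\in V_j,\ u\le v}x_{uj}.$$
By Theorem 9, implication (6) applies to an optimal $x\in Q_{n,k}\cap H$. So the $i$th node of $V_j$ has row sum at most $(j-1+i)/k+o(1)$. Up to $o(1)$, the total loss is at least
$$\sum_{j=1}^{k-1}\sum_{i=1}^{k-j}\frac{k-j+1-i}k=\frac1k\sum_{m=1}^{k-1}\frac{m(m+1)}2=\frac{k^2-1}6.\qquad\square$$

### 4.3. An Unbounded Factor

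We now give each color $j$ a small random set $B_j$ of nodes. Almost every small class can then receive a color whose set contains it. If $B_j$ is covered by few cliques, the relaxation allows only little of color $j$ inside $B_j$. A few colors are reserved for large classes.

In this section $k\to\infty$, $L:=\ln k$, and $k<n\le kL$. For a fixed $c\ge1$, put
$$p:=\frac1{2L^c},\qquad s:=\Bigl\lfloor\frac L{\ln(1/p)}\Bigr\rfloor-6,\qquad r:=\Bigl\lceil\frac k{L^3}\Bigr\rceil,\qquad m:=\Bigl\lceil\frac k{L^{5/2}}\Bigr\rceil.$$
Then $s=(1+o(1))L/(c\ln L)$, and $p^{-s}\le kp^6\le k/L^6$. Each node joins each of $B_1,\dots,B_k$ independently with probability $p$. We consider the inequality
$$\sum_{j>m}x\bigl((V\setminus B_j)\times\{j\}\bigr)\ \le\ rs+\frac n{s(m-r)}\sum_{j\le m}x\bigl(B_j\times\{j\}\bigr).\tag{8}$$
Its distribution does not depend on the edges of the graph.

**Lemma 11.** *With probability $1-o(1)$, every orbit of $\mathcal M$ has a member that satisfies (8). Moreover, let $b\ge1$, and let $x\ge0$ satisfy (8) as well as $x(B_j\times\{j\})\le b$ and $x(\mathrm{col}_j)\le2L^2$ for all $j$. Then*
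$$x(V\times[k])\le(1+o(1))\,b\,(k+n/s).$$

*Proof.* We first show that the following holds with probability $1-o(1)$:

(∗) For any $r$ pairwise disjoint, possibly empty sets of at most $s$ nodes and any $r$ colors, one of the sets is contained in $B_j$ for one of these colors $j$.

For a fixed choice, the $r^2$ containments are independent, and each has probability at least $p^s$. They all fail with probability at most $\exp(-r^2p^s)\le\exp(-rL^3)$. There are at most $(n+1)^{(s+1)r}=\exp(O(rL^2))$ choices, so the union bound applies.

Assume (∗). Then any family of disjoint sets of at most $s$ nodes can be matched greedily to an equally large set of colors, such that each matched set lies in its $B_j$ and fewer than $r$ sets remain unmatched.

Consider the $k$ classes of a matrix in $\mathcal M$, and call a class *large* if it has more than $s$ nodes.

Suppose that at least $m$ classes are large. Choose $s$ nodes from each of $m$ large classes, and match these sets to the colors $1,\dots,m$. Color the matched classes accordingly and the others arbitrarily. The last sum in (8) is at least $s(m-r)$, so the right-hand side is at least $n$, and (8) holds.

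Otherwise, give the colors $1,\dots,m$ to $m$ classes that include all large ones. Match the other classes to the other colors, and complete the assignment arbitrarily. Only unmatched classes contribute to the left-hand side of (8), which is therefore at most $rs$. This proves the first statement.

For the second statement, split the entries of $x$ into the first $m$ columns, the sets $B_j\times\{j\}$ with $j>m$, and the rest. This gives
$$x(V\times[k])\le2mL^2+bk+rs+\frac{m}{m-r}\cdot\frac{bn}s.$$
Finally, $mL^2=o(k)$, $rs=o(k)$, and $r=o(m)$. □

It follows that the factor in Theorem 9 is asymptotically exact.

**Theorem 12.** *Let $k\to\infty$ and $n=\lfloor k\ln k\rfloor$. There are symmetry handling polytopes $H$ with*
$$\frac{\mathrm{opt}_1(Q_{n,k})}{\mathrm{opt}_1(Q_{n,k}\cap H)}\ge(1-o(1))\frac{\ln k}{\ln\ln k}.$$

*Proof.* Take $c=1$. The expected size of $B_j$ is at most $k/2$. By Chernoff's bound, all $B_j$ have at most $k$ nodes with probability at least $1-ke^{-k/6}$.

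Fix such sets for which the first statement of Lemma 11 holds. Let $H$ be the convex hull of the matrices in $\mathcal M$ that satisfy (8). Column sums in $Q_{n,k}$ are at most $n/k\le L$, so the lemma applies with $b=1$. Since $k=o(n/s)$, we obtain $\mathrm{opt}_1(Q_{n,k}\cap H)\le(1+o(1))\,n/s$. □

The relaxation $Q_{n,k}$ omits the large cliques of $K_n$. Our last result shows that a gain of the same order occurs when all clique inequalities, and even a semidefinite constraint, are present.

Recall that $\mathrm P_k(G)$ is the stable set polytope of the Cartesian product $G\times K_k$. The *theta body* of this product consists of all $x$, read as vectors, for which there is a symmetric matrix $X$ with diagonal $x$ and zeros on the edges such that $X-xx^{\mathrm T}$ is positive semidefinite. It is a relaxation in the sense of Definition 1 and is contained in the clique relaxation, see [8, Section 9.3].

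**Theorem 13.** *Let $n\to\infty$, and let $F$ be a $d$-regular graph on $n$ nodes with $64\le d\le\frac14\ln^2n$, girth at least $\frac23\log_dn$, and smallest adjacency eigenvalue at least $-2\sqrt d$. Let $G$ be the complement of $F$, let $k:=\lceil2n/\sqrt d\,\rceil$, and let $Q$ be the clique relaxation or the theta body. For unit weights, the following hold.*

(1) *The integer optimum is $2k$ and $\mathrm{opt}_1(Q)=n$. Thus the integrality gap is $(1-o(1))\sqrt d/4$.*

(2) *With probability $1-o(1)$, Inequality (8) with $c=10$ keeps a member of every orbit, and adding it to $Q$ gives a bound of at most*
$$(1+o(1))\cdot2k\cdot\Bigl(1+\frac{5\sqrt d\,\ln\ln k}{\ln k}\Bigr).$$

*Proof.* For large $n$, the graph $F$ has no triangle, so stable sets of $G$ have at most two nodes. A maximal matching of $F$ has at least $(nd/2)/(2d-1)>n/4$ edges, hence at least $k$. So the integer optimum is $2k$.

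Let $A$ be the adjacency matrix of $F$, and let $I$ and $J$ denote identity and all-ones matrices. Put
$$Y:=kI_n-J_n+\frac ndA,\qquad Z:=kI_k-J_k.$$
The matrix $Y$ has eigenvalue $k$ on the all-ones vector. On the orthogonal complement, its eigenvalues are at least $k-2n/\sqrt d\ge0$. Thus $Y$ is positive semidefinite, and so is $Z$.

Both matrices have diagonal $k-1$. They have entry $-1$ on the edges of $G$ and of $K_k$, respectively. Hence
$$X:=\frac1{k^2}\Bigl(J_{nk}+\frac{Y\otimes Z}{k-1}\Bigr)$$
shows that $x^V$ lies in the theta body. This proves Part (1).

We have $L=(1-o(1))\ln n$. For large $n$, it follows that $d\le L^2$, $n\le kL$, and $p\le d^{-5}$. The graph $F$ has at most $nd^\ell$ cycles of length $\ell$. If $g$ is its girth, the probability that some $B_j$ contains a cycle of $F$ is therefore at most
$$k\sum_{\ell\ge g}n(dp)^\ell\le2n^2d^{-4g}\le2n^{-2/3}.$$
Otherwise, each $B_j$ induces a forest in $F$ and is thus covered by two cliques of $G$. So $x(B_j\times\{j\})\le2$ on $Q$.

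Since $F$ is $(d+1)$-colorable, $V$ is covered by $d+1$ cliques of $G$. Hence $x(\mathrm{col}_j)\le d+1\le2L^2$ on $Q$. Lemma 11 with $b=2$ now gives the bound $(2+o(1))(k+n/s)$. Part (2) follows from $n\le k\sqrt d/2$ and $s=(1+o(1))L/(10\ln L)$. □

*Remark 14.* Such graphs exist. Let $d-1$ be a prime congruent to 1 modulo 4, and let $q$ be a prime congruent to 1 modulo $4(d-1)$. Then $d-1$ is a square modulo $q$. Lubotzky, Phillips, and Sarnak [15] construct a $d$-regular graph on $n=q(q^2-1)/2$ nodes with girth at least $2\log_{d-1}q$ and smallest eigenvalue at least $-2\sqrt{d-1}$.

By the Siegel–Walfisz theorem [3, Chapter 22], for large $d$ every interval $[N,2N]$ with $N\ge e^{\sqrt d}$ contains such a prime $q$. Both of the following cases therefore occur.

- If $d\to\infty$ and $\sqrt d=o(\ln n/\ln\ln n)$, Inequality (8) reduces an unbounded gap to $1+o(1)$.
- If $d=\Theta(\ln^2n)$, it improves the bound by a factor of at least $(\frac1{20}-o(1))\ln k/\ln\ln k$. By Theorem 9, this is optimal up to the constant.

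In both cases and for every labeling, the orbitope with all clique shifted column inequalities leaves a bound of at least $n-(k-1)/2$, by Theorem 7. With all packing-clique inequalities as well, the bound still exceeds $n/4$, by Corollary 8.

## 5. CONCLUSION

The small effect of symmetry handling observed in [11] is a property of the natural relaxation, on which orbitopes already achieve essentially the largest possible gain. For stronger relaxations, the choice of representatives matters. Relabeling the rows of the orbitope never gains a factor of 2, while other representatives can gain $(1+o(1))\ln k/\ln\ln k$, and none can gain more.

Two constants remain open. We do not know whether the term 256 in (3) can be removed, or where between $(k^2-1)/6$ and $(k-1)^2$ the largest additive gain lies. Moreover, the analysis of Inequality (8) needs very large $k$. Whether such inequalities, or the simpler ones of Proposition 10, help on instances of practical size would have to be tested by computation.
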